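\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath}

\def\C{{\mathbb{C}}}
\def\R{{\mathbb{R}}}
\def\S{{\mathbb{S}}}
\def\Z{{\mathbb{Z}}}
\def\P{{\mathbb{P}}}
\def\cc{{\mathcal C}}
\def\dd{{\mathcal D}}
\def\ee{{\mathcal E}}
\def\hh{{\mathcal H}}
\def\ii{{\mathcal I}}
\def\qq{{\mathcal Q}}
\def\uu{{\mathcal U}}
\def\vv{{\mathcal V}}
\def\ww{{\mathcal W}}
\def\ffi{\varphi}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title[Herglotz waves with the same modulus]{The ambiguities of phase retrieval for Herglotz waves in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $u$ be a Herglotz wave in $\R^3$ whose density $f$ is smooth and either is real analytic or satisfies
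$|f(\omega)|\neq|f(-\omega)|$ at some point. We find all solutions $v$ of the Helmholtz equation
such that $|v|=|u|$ on an open set. Apart from a constant phase and complex conjugation, there are exactly two
kinds of ambiguity: the reversal of a vortex around a straight axis, and an exceptional
tetrahedral family built from spherical harmonics of degrees $2$ and $5$.
In particular, such a wave is determined by its modulus whenever its zero set contains no straight line.
\end{abstract}

\maketitle

\section{Introduction}

An optical detector records the intensity of a field and loses its phase. Recovering the phase
is a phase retrieval problem, and before looking for an algorithm one needs to know which fields
share the same data; see \cite{GKR} for a survey of such questions. A monochromatic field in free space satisfies,
in suitable units,
$$
\Delta u+u=0,\leqno(H)
$$
and one may hope that this equation makes up for the lost phase.
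Jaming and P\'erez-Esteva \cite{JPE} asked whether two solutions of $(H)$ with $|v|=|u|$ are always related by
$v=cu$ or $v=c\bar u$, $|c|=1$. We call such pairs \emph{trivial}.

They showed that this is so when $u$ and $v$ are real. They also stated it for $u$ of non-zero mean and in
dimension $2$, but these two statements (in the arXiv version) are too strong, as $e^{ix_1}$ and $e^{ix_2}$ show.
The cause is \cite[Lemma 2.6]{JPE}: products of Bessel functions are not linearly independent, since for instance
the spherical ones satisfy $5(j_0+j_2)j_2=3(j_1+j_3)j_1$. No result of \cite{JPE} is used below.
It is also well known in optics that opposite vortices may have the same intensity \cite{GSG,GRN}, and
Pineau, Ramos and Taylor \cite{PRT} used this to disprove uniqueness for the Schr\"odinger equation in dimension
at least $2$. On the positive side, Novikov \cite{No} proved uniqueness for radiating solutions superposed with
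a known plane wave.

Without a reference wave, the real question is therefore to list the ambiguities. We study it in the physical
dimension, for the \emph{Herglotz waves}
$$
\ee f(x)=\int_{\S^2}e^{ix\cdot\omega}f(\omega)\,d\sigma(\omega),\qquad x\in\R^3.
$$
The function $f$ is called the \emph{density} of the wave.

\medskip

\noindent{\bf Ambiguity Problem for Herglotz Waves.}
{\sl Given $u=\ee f$ and a domain $\Omega\subset\R^3$, find all solutions $v$ of $(H)$ on $\Omega$
such that $|v|=|u|$.}

\medskip

Write $x=r\theta$ with $\theta=(\sin\vt\cos\phi,\sin\vt\sin\phi,\cos\vt)$. The answer is as follows.

\medskip

\noindent{\bf Main Theorem.} {\sl
Let $u=\ee f$ with $f\in C^\infty(\S^2)$, and suppose that

{\rm(a)} $|f(\omega)|\neq|f(-\omega)|$ for at least one $\omega\in\S^2$, or

{\rm(b)} $f$ is real analytic.

\noindent Let $v$ be any solution of $(H)$ on a domain $\Omega\subset\R^3$ with $|v|=|u|$ on $\Omega$.
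If the pair $(u,v)$ is not trivial then, after a rigid motion,
$$
u=FG\qquad\mbox{and}\qquad v=\bar FG\quad\mbox{or}\quad v=F\bar G,
$$
where $(F,G)$ is of one of two types.

--- {\rm Axial type:} $F=a_1e^{im\phi}+a_2e^{-im\phi}$ for an integer $m\geq1$, the function $G$ does not depend on $\phi$,
and $e^{im\phi}G$ is a Herglotz wave.

--- {\rm Tetrahedral type:}
$$
F=a_1\theta_1^2+a_2\theta_2^2+a_3\theta_3^2,\qquad
G=c_1j_2(r)+c_2j_5(r)\,\theta_1\theta_2\theta_3,
$$
with $a_1+a_2+a_3=0$.

\noindent Here $a_i,c_i\in\C$. Conversely, for both types $FG$ and $\bar FG$ are Herglotz waves with the same modulus.
They form a trivial pair only if $F$ or $G$ is a constant multiple of a real function.}

\medskip

The converse is immediate. For the axial type, $e^{-im\phi}G$ is a mirror image of $e^{im\phi}G$. For the
tetrahedral type, both $q=\sum a_ix_i^2$ and $x_1x_2x_3\,q$ are harmonic. These cubic harmonics are classical, but
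we have not found the resulting ambiguity in the literature.

Condition (a) says that the wave carries a net flux of energy in some direction. It defines a dense open set of densities
and holds for every non-zero beam, that is, when $f$ is supported in a hemisphere.

\medskip

\noindent{\bf Corollary.} {\sl Let $u$ be as in the Main Theorem.

--- If $u$ vanishes on no straight line, then $|u|$ determines $u$ up to a constant phase and conjugation.

--- If $f$ is supported in a hemisphere, then every non-trivial ambiguity is axial, and $v$ or $\bar v$
is a unimodular multiple of a mirror image of $u$.}

\medskip

Indeed, an axial wave vanishes on its axis. A tetrahedral wave vanishes on the line $x_1=x_2=x_3$ and has an
analytic density. Finally, for the axial type, $\overline{F(\phi)}=cF(-\phi)$ if the origin of $\phi$ is suitably chosen.

We do not treat rough densities, nor smooth non-analytic densities for which $|f|$ is even.
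Some restriction on $u$ is certainly needed. For example, the functions
$$
(\sin x_1\pm i\sin x_2)(\cos 2x_3+i\cos x_1\cos x_2)
$$
solve $\Delta u+5u=0$ and, after rescaling, give an ambiguity of neither type.

Conjugating one factor of a product is the familiar mechanism of zero flipping \cite{GKR}. The work lies in
showing how few factorizations are compatible with $(H)$. Section \ref{sec:prel} collects the tools and
attaches to a non-trivial pair two real ratios of Herglotz waves. In Section \ref{sec:rat} we prove that one of them is
a rational function; this is the only place where (a) or (b) is used. The behaviour of that function at infinity
leads to two cases. The first gives the axial type (Section \ref{sec:ax}). In the second, the ratio is
homogeneous about some point (Section \ref{sec:nonax}), and a problem on spherical harmonics remains,
which we solve in Section \ref{sec:tet}.

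\section{Preliminaries}\label{sec:prel}

\subsection{Notations}

The product $x\cdot y=\sum x_iy_i$ is bilinear on $\C^3$. For functions on $\S^2$, the symbols $\nabla$, $\dv$,
$\Delta$ and the Hodge star $*$ refer to the round metric. These operators extend holomorphically to the complex sphere
$$
\qq=\{\omega\in\C^3\,:\ \omega\cdot\omega=1\},
$$
which retracts onto $\S^2$. The projective closure of $\qq$ is isomorphic to $\P^1\times\P^1$, and is obtained by adding
an irreducible conic $\cc$, the diagonal. The \emph{degree} of a rational function on $\qq$ is the order
of its pole along $\cc$. A function or form defined locally on $\qq$ is \emph{algebraic} if its
coefficients are algebraic over the rational functions. If it is also meromorphic on all of $\qq$, it is rational.

We write $\{\chi;y\}$ for the Schwarzian derivative. Recall that $(\chi')^{-1/2}$ and $\chi\,(\chi')^{-1/2}$
form a basis of solutions of $g''+\frac12\{\chi;y\}g=0$.

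\subsection{Spherical harmonics}

Let $\hh_l$ be the space of complex spherical harmonics of degree $l$. It has the basis
$Y_l^m=P_l^m(\cos\vt)e^{im\phi}$, $|m|\leq l$, where we set $P_l^m=P_l^{|m|}$. With $\Lambda=l(l+1)$,
Legendre's equation gives, up to non-zero constant factors,
\begin{equation}\label{eq:leginf}
P_l^m(z)=z^l\Bigl(1-\frac{l(l-1)+m^2}{2(2l-1)}z^{-2}+\cdots\Bigr)\quad\mbox{as }z\to\infty
\end{equation}
and, as $z\to0$,
\begin{equation}\label{eq:leg0}
P_l^m(z)=\begin{cases}
1-\frac12(\Lambda-m^2)z^2+\cdots&\mbox{if $l-m$ is even},\\[3pt]
z\bigl(1-\frac16(\Lambda-m^2-2)z^2+\cdots\bigr)&\mbox{if $l-m$ is odd}.
\end{cases}
\end{equation}

Viewing $Y\in\hh_l$ as a harmonic polynomial, put
$$
\widehat Y(\lambda)=Y\bigl(1-\lambda^2,-i(1+\lambda^2),2\lambda\bigr).
$$
This is the classical identification of $\hh_l$ with the binary forms of degree $2l$. It sends $Y_l^m$ to a non-zero
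multiple of $\lambda^{l-m}$. Rotations act through $SU(2)$, hence transitively on $\lambda\in\P^1$.
The variable $\lambda$ parametrizes $\cc$, and $\widehat Y$ is the leading coefficient of $Y$ along $\cc$. In particular, a non-zero
$Y\in\hh_l$ has degree $l$ on $\qq$.

Let $Y_1,Y_2\in\hh_l$ be linearly independent and put $N=2l-1$. Their \emph{Wronskian}
$W=\widehat Y_1\partial_\lambda\widehat Y_2-\widehat Y_2\partial_\lambda\widehat Y_1$ is a non-zero binary form of degree $2N$.
The form $*(Y_1dY_2-Y_2dY_1)$ is closed, and we call its primitive $\psi$ of mean zero their \emph{stream function}.

\begin{lemma}\label{lem:stream}
With these notations, the following hold.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item $\psi$ is an odd polynomial of degree $N$, and its leading coefficient along $\cc$ is a non-zero multiple of $W$.
\item If $\tau Y_1,\tau Y_2\in\hh_{l'}$ for some function $\tau$ and some $l'$, then $d\tau\wedge d\psi=0$.
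\item Assume that $\psi Y_1\in\hh_{3l-1}$. Then $\psi\in\hh_N$. Moreover, if $\widehat Y_1=\sum\binom{2l}{i}a_i\lambda^i$ and
$\widehat Y_2=\sum\binom{2l}{i}b_i\lambda^i$, there are numbers $c_n$ such that
\begin{equation}\label{eq:hankel}
a_ib_j-a_jb_i=(j-i)c_{i+j},\qquad W=2l\sum_{n=0}^{2N}\binom{2N}{n}c_{n+1}\lambda^n .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The linear map $Y_1\wedge Y_2\mapsto\psi$ commutes with rotations. For $Y_l^m\wedge Y_l^{-m}$, $1\leq m\leq l$, the form
$d\psi$ is a non-zero multiple of $(P_l^m)^2d\vt/\sin\vt$. These forms vanish to distinct orders at $\vt=0$, so
they are independent. The kernel of the map thus contains no vector of weight $0$ and is trivial.
As $\bigwedge^2\hh_l\simeq\hh_1\oplus\hh_3\oplus\cdots\oplus\hh_N$, Schur's lemma gives (i).

In (ii), the form $\tau^2d\psi$ is closed, being the differential of the stream function of $\tau Y_1,\tau Y_2$.

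For (iii), the definition of $\psi$ gives $2\nabla\psi\cdot\nabla Y_1=Y_1\Delta\psi$, both sides being
$-2Y_1*(dY_1\wedge dY_2)$. Hence $\Delta(\psi Y_1)=Y_1(2\Delta\psi-l(l+1)\psi)$, and the assumption becomes
$\Delta\psi=-N(N+1)\psi$. By injectivity, $Y_1\wedge Y_2$ lies in the top summand of $\bigwedge^2\hh_l$. This means that
$\widehat Y_1(\lambda)\widehat Y_2(\mu)-\widehat Y_2(\lambda)\widehat Y_1(\mu)$ is a linear combination of the polynomials
$$
(\mu-\lambda)(1+w\lambda)^N(1+w\mu)^N=\sum_{i,j}\binom{2l}{i}\binom{2l}{j}\frac{j-i}{2l}\,w^{i+j-1}\lambda^i\mu^j,
$$
$w\in\C$. This yields \eqref{eq:hankel}.
\end{proof}

The next lemma is an instance of H. Hopf's argument with quadratic differentials.

\begin{lemma}\label{lem:hopf}
Let $\alpha\not\equiv0$, $\gamma=s\alpha$, $\delta=t\alpha$ and $\beta=st\alpha$ be real analytic complex-valued functions on $\S^2$.
Assume that, where $\alpha\neq0$, the functions $s,t$ are real and satisfy
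$$
\dv(|\alpha|^2\nabla s)=\dv(|\alpha|^2\nabla t)=\nabla s\cdot\nabla t=0.
$$
Then $s$ or $t$ is constant.
\end{lemma}

\begin{proof}
Let $\partial$ be the derivative in a local holomorphic coordinate $\zeta$. The three equations give
$$
\bar\partial\bigl(|\alpha|^2\partial s\,\partial t\bigr)
=-\tfrac12\,\partial|\alpha|^2\,\bigl(\partial s\,\bar\partial t+\bar\partial s\,\partial t\bigr)=0 .
$$
Moreover
$-2|\alpha|^2\partial s\,\partial t=\partial\alpha\,\partial\bar\beta+\partial\bar\alpha\,\partial\beta
-\partial\gamma\,\partial\bar\delta-\partial\bar\gamma\,\partial\delta$
is smooth across the zeros of $\alpha$. So $|\alpha|^2\partial s\,\partial t\,d\zeta^2$ is a holomorphic quadratic
differential on the sphere, and it vanishes. Analyticity concludes the proof.
\end{proof}

\subsection{Bessel functions and the far field}

The spherical Bessel functions $j_l$ and $y_l$ have exact orders $l$ and $-l-1$ at $r=0$. There are rational
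functions $R_l,S_l$ such that
\begin{equation}\label{eq:bessel}
j_l=R_l\sin r+S_l\cos r,\qquad y_l=S_l\sin r-R_l\cos r
\end{equation}
(see \cite[Section 10.1]{AS}). If $\alpha=\sum\alpha_l\in C^\infty(\S^2)$ with $\alpha_l\in\hh_l$, then
\begin{equation}\label{eq:exp}
\ee\alpha(r\theta)=4\pi\sum_{l}i^lj_l(r)\alpha_l(\theta)
=2\pi\int_{-1}^1e^{irz}\sum_lP_l(z)\alpha_l(\theta)\,dz .
\end{equation}
Repeated integration by parts gives the classical far field expansion
\begin{equation}\label{eq:far}
\frac{ir}{2\pi}\,\ee\alpha(r\theta)\sim e^{ir}\,\uu_\eps\alpha(\theta)-e^{-ir}\,\uu_{-\eps}\alpha(-\theta),
\qquad \eps=\frac1{2ir},
\end{equation}
where
$$
\uu=\uu_\eps=\sum_{n\geq0}\frac{\eps^n}{n!}\prod_{j=0}^{n-1}\bigl(\Delta+j(j+1)\bigr).
$$
It holds for complex $r\to\infty$, with an error $O(|r|^{-n}e^{|\Im r|})$ after $n$ terms. The series
$r^{-1}e^{ir}\uu\alpha$ is a formal solution of $(H)$.

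Note also that $\overline{\ee\alpha}=\ee\tilde\alpha$ with $\tilde\alpha(\omega)=\overline{\alpha(-\omega)}$.
Moving the origin to $x_0$ multiplies densities by $e^{ix_0\cdot\omega}$, which for real $x_0$ affects neither (a) nor (b).

\subsection{Reduction of the problem}

From now on $(u,v)$ is a non-trivial pair as in the Main Theorem.

\begin{lemma}\label{lem:v}
There is $g\in C^\infty(\S^2)$ with $v=\ee g$. If $f$ is real analytic, so is $g$.
\end{lemma}

\begin{proof}
We may assume that $0\in\Omega$. Near $0$ we have $v=4\pi\sum i^lj_lg_l$ with $g_l\in\hh_l$.
Integrating $|u|^2=|v|^2$ over small spheres gives
$$
\sum_l\bigl(\|f_l\|_2^2-\|g_l\|_2^2\bigr)j_l(r)^2=0.
$$
By Taylor's formula for $u$ and $v$, the terms of index greater than $l$ contribute $O(r^{2l+2})$. Hence $\|g_l\|_2=\|f_l\|_2$
for all $l$, by induction. Smoothness and analyticity are equivalent, respectively, to rapid and to exponential
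decay of these norms.
\end{proof}

In particular $|u|=|v|$ on $\R^3$. Define four real Herglotz waves by
$$
u+v=2(A+iD),\qquad u-v=2i(C+iB),
$$
and let $\alpha,\beta,\gamma,\delta$ be the densities of $A,B,C,D$. The equality $|u|=|v|$ reads
$$
AB=CD.
$$
If $A\equiv0$, then $C\equiv0$ or $D\equiv0$, so that $v=-\bar u$ or $v=-u$. Thus $A\not\equiv0$. With
$s=C/A$ and $t=D/A$ we get
\begin{equation}\label{eq:fact}
u=(1+is)(1+it)A,\qquad v=(1-is)(1+it)A .
\end{equation}
Since the pair is non-trivial, neither $s$ nor $t$ is constant. Replacing $v$ by $\bar v$ exchanges $s$ and $t$.

Where $\alpha\neq0$, put $s_0=\gamma/\alpha$ and $t_0=\delta/\alpha$. The coefficient of $e^{2ir}$ in the expansion
of $AB=CD$ gives $\uu\alpha\,\uu\beta=\uu\gamma\,\uu\delta$. The first two orders of this identity are
\begin{equation}\label{eq:orth}
\beta=s_0t_0\alpha,\qquad\nabla s_0\cdot\nabla t_0=0 .
\end{equation}

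\section{One of the two ratios is rational}\label{sec:rat}

\begin{proposition}\label{prop:rat}
After replacing $v$ by $-v$ if necessary, $s$ or $t$ is a rational function of $x$.
\end{proposition}

\begin{proof}
{\it Step 1.} We claim that, up to exchanging $s$ and $t$, there is a non-empty open set $O\subset\{\alpha\neq0\}$ on which
\begin{equation}\label{eq:alt}
\mbox{either }\Im t_0\neq0,\quad\mbox{or $t_0$ is real and }\dv(|\alpha|^2\nabla t_0)\neq0 .
\end{equation}
Under (b), this follows from \eqref{eq:orth} and Lemma \ref{lem:hopf}, because neither $\gamma$ nor $\delta$ is a constant
multiple of $\alpha$. Under (a), take a point where $|f|\neq|\tilde f|$. There $f+\tilde f\neq0$. Since
$4\alpha=f+\tilde f+g+\tilde g$, we can arrange that $\alpha\neq0$ there by changing the sign of $v$. Now
$$
f=(1+is_0)(1+it_0)\alpha,\qquad\tilde f=(1-is_0)(1-it_0)\alpha,
$$
so $s_0$ and $t_0$ are not both real at this point. This proves the claim. As translations do not affect \eqref{eq:alt}, we may also assume
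that $A(0)\neq0$.

{\it Step 2.} Fix $\theta\in O$ and consider the entire function $r\mapsto A(r\theta)$. Draw small discs of fixed radius
around the points $n\pi-\arg\alpha(\theta)$, $n\in\Z$. By \eqref{eq:far}, $|rA(r\theta)|\geq ce^{|\Im r|}$ for large $r$ outside
these discs, so $s(r\theta)$ is bounded there. By Rouch\'e's theorem, each distant disc contains exactly one zero of $A(r\theta)$, which
is thus simple and real.

For real $r$, \eqref{eq:far} reads $rA/4\pi\sim\Im(e^{ir}\uu\alpha)$, and likewise for $D$.
At the large zeros of $A(r\theta)$ we therefore have
$$
\frac{rD(r\theta)}{4\pi}=\bigl(\pm|\alpha|+o(1)\bigr)\,
\Im\Bigl(t_0+\frac{\alpha\Delta\delta-\delta\Delta\alpha}{2ir\alpha^2}\Bigr)+O(r^{-2}).
$$
If $t_0$ is real on $O$, this imaginary part is $-\dv(|\alpha|^2\nabla t_0)/(2r|\alpha|^2)$.
In both cases of \eqref{eq:alt}, $D$ does not vanish at the large zeros of $A$. Since $AB=CD$, the function $C$ does.
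Hence $s(r\theta)$ has finitely many poles. By the maximum principle it is bounded near $\infty$, so it is rational in $r$.

{\it Step 3.} Let $s=\sum s^{(k)}$ be the expansion at $0$ into homogeneous polynomials. By Kronecker's criterion,
the Hankel matrix $\bigl(s^{(j+k)}(\theta)\bigr)_{j,k\geq0}$ has finite rank for each $\theta\in O$. By Baire's theorem
the rank is bounded on an open subset. So all minors of some size, being homogeneous polynomials, vanish identically.
Kronecker's criterion over the field $\C(x)$ shows that $s(rx)$ is rational in $(r,x)$. Thus $s$ is rational.
\end{proof}

The conclusion of the Main Theorem is unaffected by conjugating $v$, or by changing its sign (replace $(F,G)$ by $(iF,-iG)$).
We assume from now on that $s=P/Q$ with real polynomials $P,Q$, so that
\begin{equation}\label{eq:PQ}
QC=PA,\qquad QB=PD .
\end{equation}
Let $n=\max(\deg P,\deg Q)$ and let $P_n,Q_n$ be the homogeneous parts of degree $n$.
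By \eqref{eq:far}, $Q\,\uu\gamma=P\,\uu\alpha$, and in particular $Q_n\gamma=P_n\alpha$.
As $\alpha$ and $\gamma$ are linearly independent, so are $P_n$ and $Q_n$. Therefore
\begin{equation}\label{eq:formal}
s(r\theta)=\sum_{j\geq0}s_j(\theta)r^{-j},\qquad \uu\gamma=s\,\uu\alpha,\qquad\uu\beta=s\,\uu\delta
\end{equation}
where $Q_n(\theta)\neq0$. Each $s_j$ is a real rational function, homogeneous of degree $-j$, and $s_0=P_n/Q_n$ is not constant.

We say that we are in the \emph{axial case} if $e\cdot\nabla s_0\equiv0$ for some $e\in\C^3\setminus\{0\}$. Since $s_0$ is real,
$e$ can then be taken real.

\section{The axial case}\label{sec:ax}

\begin{proposition}\label{prop:ax}
In the axial case, after a rigid motion, $u=FG$ and $v=\bar FG$ with $(F,G)$ of axial type.
\end{proposition}

\begin{proof}
After a rotation, $s_0$ is a rational function of $\tan\phi$.

{\it Step 1: transport equations.} Put $p_\pm=\alpha\pm i\gamma$ and $\nu=1/r$. Since $s$ is real, \eqref{eq:formal} gives
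$|\uu p_+|^2=|\uu p_-|^2$ as formal series in the real variable $\nu$; by continuity this holds on all of $\S^2$.
Where $I_0=|\alpha|^2+|\gamma|^2$ is positive, we may write locally
$$
\uu p_\pm=\sqrt I\,e^{i(\ffi\pm b)},
$$
with real series $I=\sum I_j\nu^j$, $\ffi=\sum\ffi_j\nu^j$, $b=\sum b_j\nu^j$ having smooth coefficients.
Here $b_0=\arctan s_0$ modulo $\pi$ is a non-constant analytic function of $\phi$. As $p_+/p_-=e^{2ib_0}$ has no limit at the
poles, $I_0$ vanishes there.

A solution $Me^{i\Theta}$ of $(H)$ satisfies $\dv(M^2\nabla\Theta)=0$ and $|\nabla\Theta|^2=1+\Delta M/M$ in $\R^3$. We apply
this to $M^2=\nu^2I$ and $\Theta=r+\ffi\pm b$. Taking sums and differences, we get on the sphere
\begin{gather*}
\partial_\nu\bigl(I(1-\nu^2\partial_\nu\ffi)\bigr)=\dv(I\nabla\ffi),\qquad
(1-\nu^2\partial_\nu\ffi)\partial_\nu b=\nabla\ffi\cdot\nabla b,\\
\partial_\nu(\nu^2I\partial_\nu b)+\dv(I\nabla b)=0 .
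\end{gather*}
With $J=I_0\nabla b_0$ and $V=\nabla\ffi_0$, the lowest orders are
\begin{gather*}
I_1=\dv(I_0V),\qquad b_1=V\cdot\nabla b_0,\qquad \dv J=0,\\
\dv(I_1\nabla b_0+I_0\nabla b_1)+2I_0b_1=0 .
\end{gather*}
Now $I_1\nabla b_0+I_0\nabla b_1=(\dv V)J+[V,J]+2\nabla_JV$. The field $(\dv V)J+[V,J]$ is divergence free because $J$ is. Thus
\begin{equation}\label{eq:JV}
\dv(\nabla_JV)+J\cdot V=0 .
\end{equation}

{\it Step 2: the phase $\ffi_0$.} The equation $\dv J=0$ extends by continuity across the zeros of $I_0$, and says that
$I_0b_0'=c(\vt)$ does not depend on $\phi$. Since $c\not\equiv0$, the periodic function $b_0'$ never vanishes, and $|c|$ is comparable to $I_0$.
Let $\ii\subset(0,\pi)$ be a maximal interval on which $c\neq0$. Then $c\to0$ at both ends of $\ii$.

On the band $\vt\in\ii$, put $\chi=\partial_\phi\ffi_0/\sin\vt$. We have $J=c\sin^{-2}\vt\,\partial_\phi$ and, in the
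usual orthonormal frame,
$$
\nabla_{\partial_\phi}V=\sin\vt\,\partial_\vt\chi\,e_\vt+(\partial_\phi\chi+\cos\vt\,\partial_\vt\ffi_0)\,e_\phi .
$$
So \eqref{eq:JV} becomes
\begin{equation}\label{eq:chi}
\partial_\vt(c\sin\vt\,\partial_\vt\chi)+\frac{c}{\sin\vt}\,(\partial_\phi^2\chi+\chi)=0 .
\end{equation}
The mean of $\chi$ in $\phi$ is $\mu/\sin\vt$, where $2\mu$ is the winding number of $p_+p_-$ around the band. If $\mu\neq0$, then
\eqref{eq:chi} gives $c'\sin\vt\cos\vt=2c$. Hence $\pi/2\notin\ii$ and $c$ is a multiple of $\tan^2\vt$, which cannot tend to $0$ at
both ends. Therefore $\mu=0$ and $\ffi_0$ is periodic.

For $k\geq1$, let $\chi_k(\vt)$ be the coefficient of $\cos k\phi$ or of $\sin k\phi$ in $\chi$, and put $\Phi=c\sin\vt\,\chi_k'$.
As $p_\pm$ are smooth, $|\nabla\ffi_0|=O(|c|^{-1/2})$. Hence $\chi_k$ and $(\sin\vt\,\chi_k)'$ are $O(|c|^{-1/2})$, and
$\Phi\to0$ at both ends of $\ii$. By \eqref{eq:chi},
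$$
\Phi'=(k^2-1)\frac{c\,\chi_k}{\sin\vt},\qquad\mbox{so that}\qquad
\Bigl(\frac{\sin\vt}{|c|}\Phi'\Bigr)'=\frac{k^2-1}{|c|\sin\vt}\,\Phi .
$$
The maximum principle gives $\Phi=0$. So $\chi_1$ is constant and $\chi_k=0$ for $k\geq2$. This means that $\ffi_0$ is the sum of a function of $\vt$
and a linear function of $(\theta_1,\theta_2)$. A translation removes the latter and leaves $s_0$ unchanged. On the band, we now have
$$
\alpha=E_1(\phi)h_0(\vt),\quad\gamma=E_2(\phi)h_0(\vt),\quad E_1+iE_2=|b_0'|^{-1/2}e^{ib_0},
$$
with $h_0\neq0$. The real $2\pi$-periodic functions $E_1,E_2$ solve $E''=qE$, where $q=-\frac12\{s_0;\phi\}$.

{\it Step 3: $q$ is constant.} Put $y=\sin^{-2}\vt$. For $E=E_1,E_2$ and arbitrary functions $h,k$,
\begin{align*}
\Delta(Eh+E'k)={}&E\bigl((\Delta+yq)h+2yq\,\partial_\phi k+yq'k\bigr)\\
&+E'\bigl((\Delta+yq)k+2y\,\partial_\phi h\bigr).
\end{align*}
Hence $\uu(Eh_0)=Eh+E'k$, with series $h=\sum h_j\eps^j$ and $k=\sum k_j\eps^j$ that do not depend on $E$. Their first terms are
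$k_0=k_1=0$ and
\begin{align*}
h_1&=(\Delta+yq)h_0,& 2h_2&=(\Delta+2+yq)h_1,\\
k_2&=y^2q'h_0,& 3k_3&=(\Delta+6+yq)k_2+2y\,\partial_\phi h_2 .
\end{align*}
By \eqref{eq:formal}, $k/h=(E_2-sE_1)/(sE_1'-E_2')$ is a real series in $1/r=2i\eps$. So its coefficient of $\eps^3$ is purely imaginary.
In that coefficient the terms in $qq'$ cancel, and we find
$$
\frac{k_3}{h_0}-\frac{k_2h_1}{h_0^2}=\frac23y^3q'''+\Xi(\vt)\,q'
$$
for some function $\Xi$ of $\vt$ alone. Taking real parts at a fixed $\vt$ shows that $q'''$ is a constant multiple of $q'$, so $q$ is an entire
function of $\phi$. On the other hand, $s_0=S(\zeta)$ with $S$ rational and $\zeta=e^{i\phi}$. Thus
$\{s_0;\phi\}=\frac12-\zeta^2\{S;\zeta\}$ is rational in $\zeta$ and finite at $0$ and $\infty$. It follows that $q$ is constant. By periodicity,
$q=-m^2$ for an integer $m\geq1$.

{\it Step 4: conclusion.} Now $k=0$, so $s=E_2/E_1$ to all orders in $1/r$, and hence identically since $s$ is rational.
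Put $F=E_1+iE_2$ and $G=(A+iD)/E_1$. By \eqref{eq:fact}, $u=FG$ and $v=\bar FG$. The functions $E_1G$ and $E_2G$ are Herglotz waves,
hence so are $e^{\pm im\phi}G$. Comparing the equations $(H)$ for these last two functions gives $\partial_\phi G=0$.
\end{proof}

\section{The non-axial case}\label{sec:nonax}

Throughout this section we are not in the axial case. Our goal is the following.

\begin{proposition}\label{prop:hom}
After a translation, $s$ is homogeneous of degree $0$.
\end{proposition}

\subsection{Holomorphic extension of the densities}

Call a two-dimensional subspace $\Pi\subset\C^3$ \emph{characteristic} if the restrictions of $P_n$ and $Q_n$ to $\Pi$ are linearly dependent.
\emph{There are only finitely many characteristic planes.} Indeed, such a plane is a line of $\P^2$ contained in a curve
of the pencil spanned by $P_n,Q_n$. The common factor of $P_n,Q_n$ accounts for finitely many lines. Once it is removed,
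each remaining line contains one of the finitely many base points of the pencil. If infinitely many of them contained the same point $e$,
then $e\cdot\nabla s_0$ would vanish identically, which is excluded.

We use three known theorems. Let $\dd$ be the ring of differential operators on $\qq$ with polynomial coefficients.

\begin{enumerate}
\item[(T1)] Each irreducible component of the characteristic variety of a finitely generated $\dd$-module is
coisotropic in $T^*\qq$; in particular it has dimension at least $2$ (Sato--Kawai--Kashiwara, Gabber; see \cite{Ga} and \cite[Section 2.3]{HTT}).
\item[(T2)] If $L$ has real analytic coefficients and $Lh=0$, then the principal symbol of $L$ vanishes on the analytic wave front set of $h$
\cite[Theorem 8.6.1]{Ho}.
\item[(T3)] Let $h$ be holomorphic on the side $\rho<0$ of a smooth real hypersurface $\rho=0$, and let $Lh=0$, where $L$ has
coefficients holomorphic across the hypersurface. Then $h$ extends holomorphically past each point at which the principal symbol of $L$ does not vanish on
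$\partial\rho$ (Zerner; see \cite[Theorem 9.4.7]{Ho}).
\end{enumerate}

\begin{lemma}\label{lem:ext}
The four densities extend holomorphically to $\qq$. Some point of $\cc$ has a neighbourhood $\vv$ such that they and their
first derivatives are
\begin{equation}\label{eq:growth}
O(e^{K|\omega|})\quad\mbox{on }\vv\cap\qq
\end{equation}
for some constant $K$.
\end{lemma}

\begin{proof}
We treat $(\alpha,\gamma)$; the proof for $(\delta,\beta)$ is the same. The Fourier transform of \eqref{eq:PQ} is
$P(i\partial)(\alpha\,d\sigma)=Q(i\partial)(\gamma\,d\sigma)$. Where $\omega_3\neq0$, use as coordinates in frequency space
$(\omega_1,\omega_2)$ and the vertical displacement from the sphere. The vertical derivatives of a Dirac mass
are independent, so the equation is equivalent to
\begin{equation}\label{eq:system}
P(X_1,X_2,z)\frac{\alpha}{\omega_3}=Q(X_1,X_2,z)\frac{\gamma}{\omega_3},\qquad X_k=i\partial_k+z\frac{\omega_k}{\omega_3},
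\end{equation}
as an identity of polynomials in an indeterminate $z$. (The operators $X_1$ and $X_2$ commute.)

The coefficient of $z^j$ is a
differential equation of order at most $n-j$, whose coefficients are polynomials in $\omega_1/\omega_3$, $\omega_2/\omega_3$ and $1/\omega_3$.
Its symbol of order $n-j$ at $\xi=(\xi_1,\xi_2,0)$ is the coefficient of $z^j$ in $(P_n,-Q_n)(\xi+z\omega/\omega_3)$. Identify
$T^*_\omega\qq$ with $\C^3/\C\omega$. For $\xi\neq0$, the symbol matrix of the system thus has rank $2$ unless $\omega$ and $\xi$ span a
characteristic plane.

We can clear denominators, and argue in the same way where $\omega_1\neq0$ or $\omega_2\neq0$. It follows that the characteristic variety of the
module $\dd\alpha+\dd\gamma\subset C^\infty(\S^2)$ is contained in the union of the zero section and of the finitely many surfaces
$$
\Sigma_\Pi=\{(\omega,\xi)\,:\ \omega\in\Pi\cap\qq,\ \xi\in\Pi/\C\omega\},\qquad\Pi\mbox{ characteristic}.
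$$
If the bilinear product is non-degenerate on $\Pi$, then $\Sigma_\Pi\simeq T^*(\Pi\cap\qq)$ is an irreducible symplectic surface, so it is not coisotropic.
By (T1), only degenerate planes contribute. Consequently, whenever $\omega$ and $\xi$ span the complexification of a real plane,
each of $\alpha,\gamma$ is annihilated by an operator in $\dd$ whose principal symbol is non-zero at $(\omega,\xi)$.

This applies to all non-zero real covectors on $\S^2$. By (T2), $\alpha$ and $\gamma$ are real analytic, hence holomorphic on a tube
$\{\omega\in\qq:|\Im\omega|<\rho_0\}$. The boundary of such a tube is compact and smooth, and its conormal at $\omega$ is $\Im\omega$. Since $\omega$ and $\Im\omega$
span the complexification of a real plane, (T3) shows that $\rho_0$ can always be increased. So $\alpha$ and $\gamma$ extend to $\qq$.

Finally, choose a point $[e_1:e_2:1]$ of $\cc$ with $e_2\neq0$ that lies in no characteristic plane. Near it, $\omega_1/\omega_3$ and $1/\omega_3$ are
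coordinates on $\qq\cup\cc$. The coefficients of \eqref{eq:system} and their derivatives under $\partial_1,\partial_2$ are holomorphic in these coordinates.
At the chosen point, the symbol has rank $2$ for every $\xi\in\C^2\setminus\{0\}$. By the Nullstellensatz, its rows generate all homogeneous elements of
$\C[\xi_1,\xi_2]^2$ of some degree $d>n$. By differentiating \eqref{eq:system}, we can thus express all derivatives of order $d$ of
$(\alpha,\gamma)/\omega_3$ in terms of lower order ones, with coefficients that are bounded near this point. Gronwall's lemma, along paths on which
$\omega_1/\omega_3$ and $\arg\omega_3$ are fixed, gives \eqref{eq:growth}.
\end{proof}

Call a function on $\qq$ \emph{elementary} if it has the form $e^{-ix_0\cdot\omega}p(\omega)$, where $x_0\in\C^3$ and $p\neq0$ is a polynomial.

\begin{lemma}\label{lem:elem}
Let $h\not\equiv0$ be holomorphic on $\qq$ and satisfy \eqref{eq:growth}. If $dh/h$ is algebraic, then $h$ is elementary.
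\end{lemma}

\begin{proof}
The form $dh/h$ is rational, so the zero divisor of $h$ is algebraic. Let $(d_1,d_2)$ be the bidegree of its closure in $\P^1\times\P^1$.
Its class in $H^2(\qq,\Z)\simeq\Z$ is $\pm(d_1-d_2)$, and this class vanishes because the divisor is that of a holomorphic function. So $d_1=d_2$,
and it is the divisor of a polynomial $p$. As $\qq$ is simply connected, $h=pe^k$ with $k$ holomorphic. Since $dk$ is rational and holomorphic, $k$ is a polynomial.
By \eqref{eq:growth}, its degree is at most $1$.
\end{proof}

\subsection{An elementary density}

\begin{lemma}\label{lem:exists}
Some linear combination of $\alpha$ and $\delta$ is elementary.
\end{lemma}

\begin{proof}
{\it Step 1: a system of rank two.} Let $X=\nabla s_0$, viewed as a derivation, let $T$ be its rotation by a right angle, and let $\eta=*ds_0$.
A function killed by $X$ will be called a \emph{first integral}. Note that
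\begin{equation}\label{eq:closed}
d(h\eta)=0\quad\Longleftrightarrow\quad X\log h=-\Delta s_0 .
\end{equation}
Put $L=[\Delta,s_0]=2X+\Delta s_0$. The orders $\eps$ and $\eps^2$ of $\uu(s_0\alpha)=s\,\uu\alpha$ are
\begin{equation}\label{eq:first}
L\alpha=2is_1\alpha,\qquad
\Bigl(\Delta L+L-\frac12[\Delta,L]\Bigr)\alpha=2is_1\Delta\alpha-4s_2\alpha .
\end{equation}
Substitute the first equation in the second. The only remaining terms of second order come from $[\Delta,L]$, and they are a non-zero multiple of the contraction
of the Hessians of $s_0$ and $\alpha$. The Hessian of $s_0$ does not vanish identically on $(T,T)$: otherwise all level curves of $s_0$ would be arcs of great
circles, and there would be infinitely many characteristic planes. So $\alpha$, and likewise $\delta$, solves a system
\begin{equation}\label{eq:rank2}
Xh=r_0h,\qquad T^2h=r_1Th+r_2h
\end{equation}
with rational coefficients $r_0,r_1,r_2$.

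In particular $t_0=\delta/\alpha$ is a non-constant first integral, and $\alpha^2dt_0=w\eta$ for a meromorphic function $w\not\equiv0$.
By \eqref{eq:closed} and \eqref{eq:first},
$$
X\log w=2is_1-2\Delta s_0 .
$$
Abel's formula for the Wronskian in \eqref{eq:rank2} shows that $T\log w$ is rational too. We apply Lemma \ref{lem:elem} to a polynomial multiple of $w$,
and find that $w$ is a rational function times the exponential of a linear form. Hence $w_1(\omega)=w(\omega)w(-\omega)$ is rational. As $s_0$ is
even and $s_1$ is odd, $X\log w_1=-4\Delta s_0$. By \eqref{eq:closed}, there is locally a first integral $y$ with
$$
dy=w_1^{1/4}\eta ,
$$
and this form is algebraic.

Put $\alpha_*=(w\,w_1^{-1/4})^{1/2}$. Then $\alpha=\alpha_*(dt_0/dy)^{-1/2}$ and $\delta=t_0\alpha$. So the linear combinations of $\alpha$ and $\delta$ are the functions
$\alpha_*g(y)$ with
$$
g''+\tfrac12\{t_0;y\}\,g=0.
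$$
Since $d\log\alpha_*$ and $dy$ are algebraic, comparison with \eqref{eq:rank2} shows that the first integral $\{t_0;y\}$ is an algebraic function on $\qq$.
If it is constant, then some combination of $\alpha$ and $\delta$ has the form $\alpha_*e^{cy}$, and Lemma \ref{lem:elem} applies to it.
If $t_0$ is rational, Lemma \ref{lem:elem} applies to $\alpha$, because $\alpha^2=w\eta/dt_0$. Assume that neither is the case; we shall reach a contradiction.

{\it Step 2: a polynomial first integral.} The coefficients of the minimal polynomial of $\{t_0;y\}$ are rational first integrals, and they are not all constant.
By Stein factorization and L\"uroth's theorem, there is a rational first integral $R$ whose generic fibre is irreducible. Every meromorphic first integral on $\qq$
is constant on the generic fibres. It is therefore a function of $R$, meromorphic near each value in $\P^1$ that $R$ takes on $\qq$.

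Write $t_0=\chi(R)$. Since $\chi$ is not rational, $R$ omits a value, which we may take to be $\infty$. The corresponding fibre is supported on $\cc$, so no other value is omitted.
Thus $R$ is a polynomial, of degree $d$ say, and $\chi$ is a transcendental meromorphic function on $\C$.

We claim that $d\geq3$. The first integral $R(-\omega)$ is a polynomial in $R$, and $\omega\mapsto-\omega$ is an involution. Hence, after adding a constant, $R$ is
even or odd. The form
$$
\alpha(\omega)\alpha(-\omega)\,\eta=*\bigl(\alpha(-\omega)\,d\gamma-\gamma(-\omega)\,d\alpha\bigr)
$$
is holomorphic and non-zero on $\qq$. It is closed by \eqref{eq:closed} and \eqref{eq:first}, and it changes sign under the antipodal map, which reverses the orientation of $\S^2$.
Its primitive is a first integral that is not even. So $R$ is odd, and $d$ is odd. If $d=1$, then $R=e\cdot\omega$, and $XR=0$ reads $e\cdot\nabla s_0=0$, which is excluded.
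The claim follows.

{\it Step 3: growth.} By the chain rule for Schwarzian derivatives, $\{\chi;R\}$ is algebraic on $\qq$. Being meromorphic in $R$, it is a rational function of $R$.
Consider the equation $g''+\frac12\{\chi;R\}g=0$. If $\{\chi;R\}=O(R^{-2})$, then $\infty$ is at worst a regular singular point. The function $\chi$, a single-valued quotient of two solutions, would then be
meromorphic at $\infty$, which it is not. So $\{\chi;R\}\sim cR^k$ with $c\neq0$ and $k\geq-1$. By the Liouville--Green asymptotics \cite[Chapter 6]{Ol}, some solution
satisfies $\log|g(R)|\geq c'|R|^{1/2}$ along a ray, with $c'>0$.

Lift this ray to a curve in $\vv$ that tends to a generic point of $\cc$. Along it,
$(w\eta/dR)^{1/2}g(R)$ is a fixed linear combination of $\alpha$ and $\delta$. The first factor is at least $e^{-K'|\omega|}$ in modulus for some $K'$, and $|R|$ is comparable to $|\omega|^d$.
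As $d\geq3$, this contradicts \eqref{eq:growth}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hom}}

Let $\alpha_1=e^{-ix_0\cdot\omega}p$ be given by Lemma \ref{lem:exists}. The same combination of $\gamma$ and $\beta$ is $s_0\alpha_1$. It is holomorphic, so $s_0p$ is a polynomial.
Since $\ee(s_0\alpha_1)=s\,\ee\alpha_1$ on $\C^3$, formula \eqref{eq:exp} gives
$$
\sum_{l=0}^kj_l(r)\bigl(Z_l(\theta)-s(x_0+r\theta)Y_l(\theta)\bigr)=0,
$$
with $Y_l,Z_l\in\hh_l$ and $(Y_k,Z_k)\neq(0,0)$. Replacing $s$ by $1/s$ in this argument if necessary, assume that $Y_k\neq0$.
The functions $\sin r$ and $\cos r$ are independent over the rational functions. By \eqref{eq:bessel}, the same identity therefore holds with $y_l$ in place of $j_l$.
Put $d_l=Z_l-Z_kY_l/Y_k$, so that $d_k=0$. Then
\begin{equation}\label{eq:two}
s(x_0+r\theta)-\frac{Z_k}{Y_k}=\frac{\sum j_ld_l}{\sum j_lY_l}=\frac{\sum y_ld_l}{\sum y_lY_l}.
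\end{equation}

Suppose that the $d_l$ are not all zero. Let $\kappa$ be their largest degree on $\qq$, and let $\widehat d_l$ be their Laurent coefficients of degree $\kappa$ along $\cc$.
We cross-multiply in \eqref{eq:two} and keep the terms of degree $k+\kappa$. This gives
$$
\sum_{l<k}\bigl(j_ly_k-y_lj_k\bigr)\,\widehat d_l=0 .
$$
But $j_ly_k-y_lj_k$ has exact order $l-k-1$ at $r=0$, so these functions are linearly independent. This is a contradiction.

Hence $s(x_0+r\theta)=Z_k/Y_k$, and $(x-x_0)\cdot\nabla s=0$. Taking imaginary parts for real $x$ gives $\Im x_0\cdot\nabla s=0$, and so
$\Im x_0\cdot\nabla s_0=0$. As we are not in the axial case, $x_0$ is real.\qed

\section{The tetrahedral case}\label{sec:tet}

We remain in the non-axial case, and now $s=s_0$. Put
$$
\ww_l=\{Y\in\hh_l\,:\ sY\in\hh_l\}.
$$
The functions $j_l$ have distinct orders at $0$. So \eqref{eq:exp} and \eqref{eq:PQ} show, by induction on $l$, that $\alpha_l,\delta_l\in\ww_l$. In particular
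$\sum_l\dim\ww_l\geq2$.

\begin{proposition}\label{prop:tet}
After a rotation, $s=Z/Y$, where $Y,Z$ is a real basis of the space $\{\sum a_i\theta_i^2:\sum a_i=0\}$. Moreover
$\ww_2=\C Y$, $\ww_5=\C\,\theta_1\theta_2\theta_3Y$, and $\ww_l=\{0\}$ for all other $l$.
\end{proposition}

\begin{proof}
Each $\ww_l$ is spanned by real functions. If $Y\neq0$ and $\tau Y$ are real elements of $\ww_l$, the four eigenvalue equations give
$\dv(Y^2\nabla s)=\dv(Y^2\nabla\tau)=\nabla s\cdot\nabla\tau=0$. By Lemma \ref{lem:hopf}, $\tau$ is constant. So $\dim\ww_l\leq1$, and at least two of these spaces are non-zero.

Take any $l<l'$ with real non-zero $Y\in\ww_l$ and $\tau Y\in\ww_{l'}$. Put $Z=sY$, $N=2l-1$ and $N'=2l'-1$. Note that $l\geq1$. Let $W$ be the Wronskian of $Y,Z$.

{\it Step 1: $N'=3N$.} Pick any root of $W$ in $\P^1$ and rotate it to $\lambda=0$. Choose a basis $Y_1,Y_2$ of the complex span of $Y,Z$ such that $\widehat Y_1$ and $\widehat Y_2$ vanish at $0$ to orders
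$a$ and $a+k$, with $k\geq1$. The highest Fourier modes in $\phi$ of $Y_1$ and $Y_2$ are then $m_1=l-a$ and $m_2=m_1-k$. With $M=m_1+m_2$, the multiplicity of the root is
\begin{equation}\label{eq:mult}
2a+k-1=N-M\geq1 .
\end{equation}
The span is stable under conjugation, so all its modes lie in $[-m_1,m_1]$ and $M\geq0$. If $M=0$, then $Y_2$ is a multiple of $Y_l^{-m_1}$, the span is that of
$Y_l^{\pm m_1}$, and we are in the axial case. Thus $\xi=M/N$ satisfies $0<\xi<1$.

Let $m_1',m_2'$ be the highest modes of $\tau Y_1,\tau Y_2\in\hh_{l'}$, and let $M'=m_1'+m_2'$. The highest modes in the identity $Y_2\,(\tau Y_1)=Y_1\,(\tau Y_2)$ give $m_1'-m_2'=k$ and
\begin{equation}\label{eq:ratio}
P_l^{m_2}/P_l^{m_1}=c\,P_{l'}^{m_2'}/P_{l'}^{m_1'},\qquad c\neq0 .
\end{equation}
By \eqref{eq:leginf}, the left-hand side is proportional to $1+\frac{kM}{2N}z^{-2}+\cdots$ at infinity. Hence $M'=\xi N'$.
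We next compare the two sides at $z=0$, using \eqref{eq:leg0}.

Suppose that $k$ is odd. Then $l-m_i$ is odd for exactly one index $i$. It is the same index for $l'$, since both sides of \eqref{eq:ratio} have the same order at $0$. Let $j$ be the other
index. The next coefficient shows that
$$
2l(l+1)-3m_j^2+m_i^2=\tfrac12\bigl((1-\xi^2)N^2+4(1\pm k\xi)N+3-k^2\bigr)
$$
is unchanged when $N$ is replaced by $N'$, the sign being the same. Therefore
$$
(1-\xi^2)(N+N')\leq4(k\xi-1).
$$
But $(1-\xi)N\geq k-1$ by \eqref{eq:mult}, so the left-hand side is at least
$$
2(k-1)(1+\xi)=4(k\xi-1)+2(k+1)(1-\xi).
$$
This is impossible, so $k$ is even. The left-hand side of \eqref{eq:ratio} is then proportional to $1-\frac12kMz^2+\cdots$ or to $1-\frac16kMz^2+\cdots$, and the same holds for the right-hand side with $M'$.
Since $M'>M>0$, we get $M'=3M$. Hence $N'=3N$, that is, $l'=3l-1$.

{\it Step 2: all roots of $W$ are simple.} Let $\psi_*$ be the stream function of $Y_l^{m_1},Y_l^{m_2}$, and let $\tau_*=Y_{l'}^{m_1'}/Y_l^{m_1}$. Since $m_1'-m_1=(M'-M)/2=M$, each of these
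functions is $e^{iM\phi}$ times a function of $\vt$. By \eqref{eq:ratio} and Lemma \ref{lem:stream}(ii), $d\tau_*\wedge d\psi_*=0$. As $M\neq0$, they are proportional.
So Lemma \ref{lem:stream}(iii) applies to $Y_l^{m_1},Y_l^{m_2}$. For this pair, the only non-zero minor in \eqref{eq:hankel} with $i<j$ is the one with $(i,j)=(a,a+k)$.
Hence no other pair $0\leq i<j\leq2l$ has the sum $2a+k$. Since $2\leq2a+k\leq N$, this forces $2a+k=2$. By \eqref{eq:mult}, the root, which was arbitrary, is simple.

{\it Step 3: $\tau$ is a multiple of the stream function $\psi$ of $Y,Z$.} The form
$\tau\,d\psi=*(\tau Y\,dZ-\tau Z\,dY)$ has polynomial coefficients, and it is closed by Lemma \ref{lem:stream}(ii). So it equals $d\Psi$ for a polynomial $\Psi$, of degree $d$ say, and $d\Psi\wedge d\psi=0$.
The leading terms along $\cc$ in this last equation show, by Lemma \ref{lem:stream}(i), that the leading coefficient of $\Psi$ is a multiple of $W^{d/N}$. As $W$ has simple roots, $d/N$ is an integer.
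We subtract a multiple of $\psi^{d/N}$ and repeat. Thus $\Psi$, and hence $\tau=d\Psi/d\psi$, is a polynomial in $\psi$. Both $\tau$ and $\psi$ are odd and have degree $l'-l=N$, so they are proportional.

{\it Step 4: $l=2$.} Lemma \ref{lem:stream}(iii) now applies to $Y,Z$ themselves. Since $0$ is a simple root of $W$, we have $c_1=0$ and $c_2\neq0$ in \eqref{eq:hankel}. Property \eqref{eq:hankel} is invariant under $SL_2(\C)$,
and a substitution $\lambda\mapsto\lambda/(1+w\lambda)$ in the binary forms makes $c_3=0$. The minors $p_{ij}=(j-i)c_{i+j}$ satisfy Pl\"ucker's relation
$$
p_{02}p_{ij}=p_{0i}p_{2j}-p_{0j}p_{2i}.
$$
Taking $i=1$ gives $c_3=\cdots=c_{2l+1}=0$. Taking $3\leq i<j\leq2l$ then gives $c_7=\cdots=c_{4l-1}=0$. If $l\geq3$, only $c_2$ is left. Then $W$ is a multiple of $\lambda$ and has a multiple root at $\infty$,
contrary to Step 2. The value $l=1$ is excluded by $0<M<N$. So $(l,l')=(2,5)$, and no other degree occurs.

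{\it Step 5: identification.} Write $Y=\theta\cdot S\theta$ and $Z=\theta\cdot S'\theta$, with real symmetric matrices of trace zero and $S$ diagonal. We know that $\psi\in\hh_3$, and
$\Delta\psi=-2*(dY\wedge dZ)$. So $\psi$ is a non-zero multiple of the cubic form $\det(x,Sx,S'x)$, which must be harmonic. In its Euclidean Laplacian, the coefficient of $x_3$ is
$2(S_{11}-S_{22})S'_{12}$, and the other two are obtained cyclically. Hence $S$ and $S'$ commute, and a rotation makes both diagonal. Then $\psi$, and with it $\tau$, is a multiple of $\theta_1\theta_2\theta_3$.
\end{proof}

\begin{proof}[End of the proof of the Main Theorem]
The axial case is Proposition \ref{prop:ax}. In the other case, Propositions \ref{prop:hom} and \ref{prop:tet}, together with \eqref{eq:exp}, give
$$
A+iD=YG,\qquad G=c_1j_2(r)+c_2j_5(r)\,\theta_1\theta_2\theta_3,
$$
for some $c_1,c_2\in\C$. With $F=Y+iZ$, formula \eqref{eq:fact} becomes $u=FG$ and $v=\bar FG$.
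\end{proof}

\begin{thebibliography}{GKR}

\bibitem[AS]{AS} M. Abramowitz and I. A. Stegun,
{\em Handbook of Mathematical Functions.} Dover, New York, 1964.

\bibitem[Ga]{Ga} O. Gabber,
{\em The integrability of the characteristic variety.} Amer. J. Math. {\bf 103} (1981), 445--468.

\bibitem[GSG]{GSG} F. Gori, M. Santarsiero and G. Guattari,
{\em Coherence and the spatial distribution of intensity.} J. Opt. Soc. Amer. A {\bf 10} (1993), 673--679.

\bibitem[GKR]{GKR} P. Grohs, S. Koppensteiner and M. Rathmair,
{\em Phase retrieval: uniqueness and stability.} SIAM Rev. {\bf 62} (2020), 301--350.

\bibitem[GRN]{GRN} T. E. Gureyev, A. Roberts and K. A. Nugent,
{\em Partially coherent fields, the transport-of-intensity equation, and phase uniqueness.}
J. Opt. Soc. Amer. A {\bf 12} (1995), 1942--1946.

\bibitem[Ho]{Ho} L. H\"ormander,
{\em The Analysis of Linear Partial Differential Operators I.} Second edition, Springer, Berlin, 1990.

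\bibitem[HTT]{HTT} R. Hotta, K. Takeuchi and T. Tanisaki,
{\em $D$-Modules, Perverse Sheaves, and Representation Theory.} Birkh\"auser, Boston, 2008.

\bibitem[JPE]{JPE} Ph. Jaming and S. P\'erez-Esteva,
{\em The phase retrieval problem for solutions of the Helmholtz equation.} arXiv:1703.03742 (2017).

\bibitem[No]{No} R. G. Novikov,
{\em A holographic uniqueness theorem.} Proc. Steklov Inst. Math. {\bf 325} (2024), 218--223.

\bibitem[Ol]{Ol} F. W. J. Olver,
{\em Asymptotics and Special Functions.} Academic Press, New York, 1974.

\bibitem[PRT]{PRT} B. Pineau, J. P. G. Ramos and M. A. Taylor,
{\em Phase retrieval for Schr\"odinger evolutions.} arXiv:2609.30511 (2026).

\end{thebibliography}

\end{document}
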